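# Where a diamond can be cut — exact block decompositions for binary quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bettiol, Bomze, Létocart, Rinaldi and Traversi bound binary quadratically constrained quadratic problems by optimizing over the Boolean Quadric Polytope (BQP). For sparse data they split the variables into overlapping blocks, such as the maximal cliques of a chordal extension of the graph of the data. We ask which chordal extensions are *exact*, meaning that they preserve the bound for all instances on a given graph. We prove that these are precisely the extensions in which every 3-connected component of the graph lies in one block. Consequently, the blocks of an exact chordal extension with the fewest edges can be found in linear time, and the conjecture that all chordal graphs are BQP completable is false. We then require the blocks to agree in all moments up to order $d$. A vertex cut of size $d$ now allows an exact split, whereas a $Cd$-connected graph, with $C$ an absolute constant, has no exact chordal structure with more than one block.

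**Keywords** Binary Quadratic Programs · Boolean Quadric Polytope · Chordal Extension · Matrix Completion · Connectivity

**Mathematics Subject Classification (2010)** 90C09 · 90C20 · 90C57 · 05C40

## 1 Introduction and literature review

We study binary quadratically constrained quadratic problems,

$$\min\{x^\top Qx \;:\; x^\top A_ix\le b_i\ \ (i\in\mathcal I),\ \ x\in\{0,1\}^n\}, \tag{1}$$

with symmetric matrices $Q$ and $A_i$. Bettiol et al. [6] replace $xx^\top$ by a matrix ranging over $BQP^n=\operatorname{conv}\{xx^\top:x\in\{0,1\}^n\}$, and solve this *BQP relaxation* by column generation. Their *block relaxation* covers the variables by blocks, gives each block its own Boolean Quadric Polytope, and requires the block matrices to agree where they overlap.

They compare the two bounds through matrix completion. Consider partial matrices specified on the diagonal and the edges of a graph, with all fully specified principal submatrices in the Boolean Quadric Polytope. The graph is *BQP completable* if each such matrix has a completion in $BQP^n$. They prove that chordality is necessary, and that it is sufficient when any two maximal cliques share at most two vertices. They conjecture that it is always sufficient.

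When the method is applied, however, there are two graphs. One is the graph $H$ of the data. The other is a chordal extension $G\supseteq H$, whose maximal cliques are the blocks. Completability concerns $G$ alone, although the added entries appear in neither the objective nor the constraints. Equality of the bounds is a property of the pair. This suggests the following question:

*Given the graph of the data, which chordal extensions preserve the BQP bound, and which of them is the smallest?*

We answer it completely, with "preserve" referring to all instances on the given graph.

- An extension preserves the bound if and only if every 3-connected component of $H$ lies in one block (Theorem 1). Thus every extension of a series-parallel graph is exact, however large its overlaps. By contrast, a full band pattern with three off-diagonals on each side cannot be split by any chordal extension, although its treewidth is 3.
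- Tutte's decomposition gives an exact extension that minimizes both the number of edges and the largest block (Theorem 2). Its blocks are found in linear time, whereas minimum fill-in without the exactness requirement is NP-hard [20].
- If the blocks share all moments up to order $d$, the connectivity that rules out every exact chordal split is $\Theta(d)$ (Theorem 3). In particular, even two full blocks that miss a single entry of an $n\times n$ matrix need moments of order $\Omega(n)$.

Several ingredients are classical. Gluing along small separators goes back to Barahona [3] for cut polytopes, and appears in [6] for BQP; see also [9]. Padberg [16] described the Boolean Quadric Polytope of series-parallel graphs. Blocks that share their whole joint distribution along a clique tree are always exact, by the junction tree theorem [19]. The hierarchies in [1,8] impose the exact polytope on all subsets of a given size, and Angulo and Dey [2] couple blocks through nonlinear encodings of the shared variables. Clique-wise exactness for conic relaxations is studied in [14,15].

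The failure of the conjecture can also be deduced from the bicycle wheel facets of Barahona and Mahjoub [5]. Our contribution is the characterization for every pair $(H,G)$, the resulting optimal extension, and the threshold for higher moments. We have not found these in the literature.

## 2 BQP block relaxation on a data graph

Throughout, $H=(V,E)$ is a simple graph with $V=\{1,\dots,n\}$. An instance of (1) is *on $H$* if all nonzero off-diagonal entries of $Q$ and of the $A_i$ correspond to edges of $H$. Diagonal entries are unrestricted.

**Definition 1** A *block structure* for $H$ is a family $\mathscr B$ of subsets of $V$, called blocks, such that every vertex and every edge lies in some block. It is *chordal* if it consists of the maximal cliques of a chordal graph $G\supseteq H$ on $V$.

**Definition 2** Let $d\ge2$, and let $\mu_B$ be a probability distribution on $\{0,1\}^B$ for each $B\in\mathscr B$. This family is *$d$-consistent* if $\prod_{p\in S}x_p$ has the same expectation under $\mu_B$ and $\mu_{B'}$ whenever $S\subseteq B\cap B'$ and $|S|\le d$. Its *partial matrix* is given by $X_{pq}=\mathbb E_{\mu_B}[x_px_q]$ for $p,q\in B$.

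For $d=2$, the probabilities are the column weights in the block relaxation of [6]. Let $BQP(H)$ be the projection of $BQP^n$ onto the diagonal and the edges of $H$.

**Definition 3** The structure $\mathscr B$ is *exact at order $d$* if the partial matrix of every $d$-consistent family, restricted to the diagonal and the edges of $H$, lies in $BQP(H)$. *Exact* without qualification means exact at order 2. A chordal extension is exact if its block structure is.

If $\mathscr B$ is exact, the two relaxations have the same value for every instance on $H$. If it is not, a separating hyperplane gives an unconstrained instance on $H$ for which the block bound is strictly weaker.

We use the following form of the junction tree theorem. Suppose that the bags of a tree decomposition carry distributions, and that adjacent bags induce the same distribution on their intersection. Then there is a joint distribution with these marginals, obtained by sampling the bags conditionally, starting from a root. We call this *gluing*. Recall that the distribution of $d$ binary variables is determined by its moments up to order $d$.

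We also need Tutte's decomposition [18]. The *torso* of a bag is the subgraph it induces, with an edge added on each two-element intersection with an adjacent bag. Every graph $H$ has a tree decomposition such that:

- adjacent bags share at most two vertices;
- each torso is 3-connected, is a cycle, or has at most two vertices;
- the added edges of a torso can be replaced by internally disjoint paths of $H$ whose inner vertices lie outside the bag.

It is obtained by decomposing each 2-connected component separately, and can be computed in linear time [13]. The bags with a 3-connected torso are the *3-connected components* of $H$. Each has at least four vertices.

**Definition 4** Triangulate each cycle torso as a polygon and replace its bag by the triangles. Then make every bag a clique. The resulting chordal graph $G^*$ is a *Tutte extension* of $H$.

The refined decomposition still has intersections of size at most two. Each of its bags is a 3-connected component or has at most three vertices.

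## 3 Comparison to the BQP relaxation — role of 3-connectivity

### 3.1 Two overlapping blocks

Let $F$ be a graph with two distinguished nonadjacent vertices $u,v$. We call $F$ a *$d$-obstruction* if the two blocks $V(F)\setminus\{v\}$ and $V(F)\setminus\{u\}$ are not exact at order $d$ for $F$.

Let $F_0$ have vertices $1,2,3,u,v$. Both $u$ and $v$ are adjacent to $1,2,3$, and the only other edge is $12$.

**Proposition 1** *The graph $F_0$ is a 2-obstruction.*

*Proof* Consider the following quadratic function on $F_0$:

$$f=x_1x_2-x_u(x_1+x_2+x_3-2)-x_v(x_1+x_2-x_3-1). \tag{2}$$

At binary points, the two subtracted terms are at most $x_1x_2x_3$ and $x_1x_2(1-x_3)$, respectively. Hence $f\ge0$.

In the first block, let $(x_1,x_2,x_3)$ be uniform on $\{100,010,001,111\}$ and put $x_u=x_1x_2x_3$. In the second, let it be uniform on $\{000,110,101,011\}$ and put $x_v=x_1x_2(1-x_3)$. These distributions are 2-consistent. In the order $1,2,3,u,v$, their partial matrix is

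$$\frac14\begin{pmatrix}2&1&1&1&1\\1&2&1&1&1\\1&1&2&1&0\\1&1&1&1&?\\1&1&0&?&1\end{pmatrix}. \tag{3}$$

The linearization of $f$ takes the value $\frac14-\frac14-\frac14<0$ there. □

The inequality $f\ge0$ is one of Padberg's cut inequalities on four variables [16], with the edge $uv$ subdivided.

We say that $H$ *contains $F$ at $(u,v)$* if there are disjoint connected sets $T_w\subseteq V$, for $w\in V(F)$, such that $T_u=\{u\}$, $T_v=\{v\}$, and $H$ has an edge between $T_w$ and $T_{w'}$ whenever $ww'\in E(F)$. It is essential that $T_u$ and $T_v$ are single vertices.

**Lemma 1** *Suppose that $H$ contains a $d$-obstruction at $(u,v)$, and that no block of $\mathscr B$ contains both $u$ and $v$. Then $\mathscr B$ is not exact at order $d$.*

*Proof* Take $d$-consistent distributions for the two blocks of $F$ whose partial matrix $Y$ gives a point outside $BQP(F)$. Copy the value of each variable $w$ to all vertices of $T_w$, and give all remaining vertices the value 0. We obtain distributions $\mu$ on $\{0,1\}^{V\setminus\{v\}}$ and $\nu$ on $\{0,1\}^{V\setminus\{u\}}$. They agree up to order $d$ on $V\setminus\{u,v\}$.

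Assign marginals of $\mu$ to the blocks that avoid $v$, and marginals of $\nu$ to the other blocks, which avoid $u$. This family is $d$-consistent. Let $X$ be its partial matrix.

Suppose that one distribution on $\{0,1\}^V$ realizes $X$ on the diagonal and on $E$. For every edge $pq$ inside a set $T_w$,

$$\mathbb E(x_p-x_q)^2=X_{pp}+X_{qq}-2X_{pq}=0 .$$

Since $T_w$ is connected, $x$ is almost surely constant on it. These common values realize $Y$ on the diagonal and the edges of $F$, a contradiction. □

**Lemma 2** *If $u,v$ are nonadjacent in $H$ and belong to the same 3-connected component, then $H$ contains $F_0$ at $(u,v)$.*

*Proof* The torso has three internally disjoint $u$–$v$ paths, at least two of which have inner vertices. It also remains connected after deleting $u$ and $v$.

Replace the added edges of the torso by paths of $H$. We obtain three internally disjoint $u$–$v$ paths in $H$, all with nonempty interiors because $uv\notin E$. Two of the interiors lie in the same component of $H-\{u,v\}$.

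Take a shortest path in $H-\{u,v\}$ joining two different interiors. Its inner vertices avoid all three interiors. Add them to one of the two interiors that it joins. The two adjacent sets so obtained are $T_1,T_2$, and the third interior is $T_3$. □

### 3.2 Multiple-block case and BQP completion

For the converse, we must deal with blocks that need not contain the separating pairs of $H$. The next lemma supplies the missing entries. It is a known property of the metric polytope [4,5], see also [10], and we include a short proof.

**Lemma 3** *The partial matrix of a 2-consistent family on a chordal block structure has a symmetric completion in which every principal submatrix of order at most 3 lies in the Boolean Quadric Polytope.*

*Proof* Add to $G$ a vertex $0$ adjacent to all others; the graph remains chordal. Put $\rho_{0p}=X_{pp}$ and $\rho_{pq}=X_{pp}+X_{qq}-2X_{pq}$ on its edges. These are the probabilities that two variables differ, with $x_0=0$. They lie in $[0,1]$, and on each triangle $pqr$ they satisfy

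$$|\rho_{pr}-\rho_{qr}|\le\rho_{pq}\le\min\{\rho_{pr}+\rho_{qr},\ 2-\rho_{pr}-\rho_{qr}\}. \tag{4}$$

This system is symmetric in $p,q,r$. For a set $S$ of two or three variables, the inequalities (4) on $S\cup\{0\}$ describe the Boolean Quadric Polytope [16]. It therefore suffices to extend $\rho$ to all pairs while preserving (4).

A chordal graph can be completed one edge at a time through chordal graphs [12]. Let $uv$ be the next edge. Each common neighbour $a$ of $u,v$ restricts $\rho_{uv}$ to an interval by (4). Two distinct common neighbours $a,b$ are adjacent, since otherwise $uavb$ is a chordless cycle. With the convention $\rho_{aa}=0$, we thus have, for all common neighbours $a,b$,

$$\begin{aligned}\rho_{ua}-\rho_{va}&\le(\rho_{ub}+\rho_{ab})-(\rho_{ab}-\rho_{vb})=\rho_{ub}+\rho_{vb},\\ \rho_{ua}-\rho_{va}&\le(2-\rho_{ub}-\rho_{ab})-(\rho_{vb}-\rho_{ab})=2-\rho_{ub}-\rho_{vb}.\end{aligned}$$

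The same holds with $u$ and $v$ exchanged. Hence no lower endpoint exceeds an upper endpoint, and the intervals have a common point. This point lies in $[0,1]$, because the interval for $a=0$ does. □

**Theorem 1** *Let $\mathscr B$ be a block structure for $H$.*

1. *If $\mathscr B$ is exact, any two vertices of a 3-connected component of $H$ lie in a common block.*
2. *If $\mathscr B$ is chordal, it is exact if and only if every 3-connected component of $H$ is contained in a block.*

*Proof* Adjacent vertices share a block by definition. For nonadjacent vertices, part 1 follows from Proposition 1 and Lemmas 1 and 2.

If $\mathscr B$ is chordal and exact, part 1 shows that each 3-connected component is a clique of $G$. It therefore lies in a maximal clique.

Conversely, assume that each 3-connected component lies in a block. Take a 2-consistent family and complete its partial matrix by Lemma 3. Consider the refined decomposition of Definition 4. On every bag, the completed matrix lies in the Boolean Quadric Polytope: a 3-connected component is contained in a block, and every other bag has at most three vertices.

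Choose a realizing distribution for each bag. Adjacent bags share at most two variables and agree in their first and second moments, so the distributions can be glued. Every vertex and edge of $H$ lies in a bag. The glued distribution thus realizes the required point of $BQP(H)$. □

The sufficient condition of [6] now turns out to be necessary as well.

**Corollary 1** *A graph is BQP completable if and only if it is chordal and any two distinct maximal cliques share at most two vertices. In particular, the chordal graph $K_5$ minus an edge is not BQP completable.*

*Proof* Sufficiency, and the necessity of chordality, are proved in [6]. Suppose that distinct maximal cliques $K,K'$ share three vertices. Choose $u\in K\setminus K'$. By maximality, some $v\in K'$ is not adjacent to $u$. The graph contains $F_0$ at $(u,v)$, so Lemma 1 applies to its maximal cliques. □

*Remark 1* Theorem 1 remains true if the block relaxation is strengthened by both the semidefinite constraint and all triangle inequalities. Here we require $X$ to have a completion that satisfies (4) everywhere and whose bordered matrix

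$$\begin{pmatrix}1&\operatorname{diag}(X)^\top\\ \operatorname{diag}(X)&X\end{pmatrix}$$

is positive semidefinite.

To see this, let $Y^1$ be a completion of (3) given by Lemma 3. Let $Y^0$ be the average of $xx^\top$ over the six points

$$0,\quad e_1,\quad e_2,\quad e_3,\quad e_1+e_3+e_u,\quad e_1+e_v .$$

These are affinely independent zeros of (2), so the bordered matrix of $Y^0$ is positive definite. For small $\theta>0$, the matrix $(1-\theta)Y^0+\theta Y^1$ satisfies all the strengthened constraints and gives $f$ the value $-\theta/4$. The copying in Lemma 1 preserves these constraints.

### 3.3 The smallest exact chordal extension

**Theorem 2** *A Tutte extension is exact, and its blocks can be listed in linear time. Among all exact chordal extensions of $H$, it minimizes both the size of the largest block and the number of edges. If $H$ is 2-connected, this number of edges is*

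$$2n-3+\sum_J\binom{|J|-2}{2}, \tag{5}$$

*where $J$ ranges over the 3-connected components.*

*Proof* Exactness follows from Theorem 1. The blocks are the inclusion-maximal bags, which gives the running time.

If $H$ has a 3-connected component, the largest block of $G^*$ is such a component, and Theorem 1 shows that it cannot be avoided. Otherwise the blocks have size at most 3. Size 3 occurs only if $H$ has a cycle, and then every chordal extension has a triangle. For a forest, $G^*=H$.

To count edges, first let $H$ be 2-connected. Starting from one edge, build $G^*$ by attaching the bags along pairs. A bag of size $j\ge3$ adds $j-2$ vertices and

$$\binom j2-1=2(j-2)+\binom{j-2}2$$

edges. This gives (5).

Now let $G$ be any exact chordal extension, with a perfect elimination ordering. Deleting a simplicial vertex preserves 2-connectivity as long as three vertices remain. So every vertex $p$ except the last two has at least two later neighbours, and the second last has one.

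Fix such a vertex $p$. For each 3-connected component $J\ni p$, let $L_J$ be the set of vertices of $J$ that come after $p$. These are neighbours of $p$, by Theorem 1. Keep only the sets with $|L_J|\ge3$, and list them from the root of Tutte's decomposition outwards. Each $J$ meets the union of its predecessors in at most two vertices, one of which is $p$. Each $L_J$ therefore meets the union of its predecessors in at most one vertex. It follows that $p$ has at least

$$2+\sum_{J\ni p}\max\{|L_J|-2,\,0\}$$

later neighbours. When we sum over $p$, the component $J$ contributes $\sum_{l=3}^{|J|-1}(l-2)=\binom{|J|-2}2$. Hence $G$ has at least as many edges as (5).

For general $H$, apply this count to the subgraph of $G$ induced by each 2-connected component of $H$. These subgraphs are edge-disjoint, and the only other edges of $G^*$ are the bridges of $H$. □

### 3.4 Non-chordal block structures

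For a 3-connected graph, Theorem 1 says that an exact structure must cover every entry of $X$. Without chordality, it may still do so with small blocks. In [6] the number of blocks is at most $n$. Under this convention, the best possible saving is a square root.

**Proposition 2** *Let $H$ be 3-connected. An exact structure with $k$ blocks, each of size at most $s$, satisfies $ks(s-1)\ge n(n-1)$. In particular, $k\le n$ implies $s>\sqrt{n-1}$. For infinitely many $n$, some 3-connected graph has an exact structure with $k\le n$ and $s\le\sqrt n+4$.*

*Proof* The inequality follows from Theorem 1 by counting pairs.

For the example, let $q$ be a prime power, $m=q^2+q+1$ and $H=K_{3,m}$, with small side $\{1,2,3\}$. Identify the large side with the points of a projective plane of order $q$. Take as blocks the $m$ sets $\{1,2,3\}\cup\ell$, where $\ell$ is a line. They have size $q+4$.

Given a 2-consistent family, the distribution of $(x_1,x_2,x_3)$ is determined by $X$ and one further number, $t=\mathbb E[x_1x_2x_3]$. For a point $p$, let $I_p$ be the set of values of $t$ attained by distributions of $(x_1,x_2,x_3,x_p)$ that realize $X$ on these variables. By convexity, $I_p$ is an interval.

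Any two points lie on a line, so the intervals meet pairwise. They therefore have a common value $t$. With this value we glue the sets $\{1,2,3,p\}$ along $\{1,2,3\}$. □

## 4 Matching higher moments

The two distributions in Proposition 1 differ in a third moment. One may therefore try to restore exactness by adding constraints on higher moments to the master problem. We show that order $d$ is defeated by an obstruction with only $O(d)$ vertices and edges, and that this obstruction occurs in every graph whose connectivity is a large enough multiple of $d$.

### 4.1 Two overlapping blocks

There is an $\varepsilon>0$ such that, for every sufficiently large even $N$, some cubic graph $\Lambda$ on $\{1,\dots,N\}$ satisfies

$$|\delta(U)|\ge\varepsilon|U|\qquad\text{whenever }|U|\le N/2, \tag{6}$$

where $\delta(U)$ is the set of edges leaving $U$ [7]. Given $d\ge2$, fix such a graph with $N>6d/\varepsilon+2$ and $N=O(d)$.

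Introduce a binary variable $y_e$ for each edge of $\Lambda$, and two binary variables $z_j,z'_j$ for each vertex. Write $s=(y,z,z')$. Put $\kappa_1=1$ and $\kappa_j=0$ for $j\ne1$, and define

$$\sigma_j=\kappa_j+\sum_{e\ni j}y_e,\qquad t_j=\sigma_j-2z_j-2z_j',\qquad L=\sum_jt_j,\qquad P=\sum_jt_j^2 .$$

Every $y_e$ is counted twice in $L$, so $L$ is always odd. Since the $t_j$ are integers, $P\ge|L|$.

Encode $0,1,2$ by the pairs $(0,0),(1,0),(1,1)$. As $0\le\sigma_j\le4$, we can extend each $y$ in two ways:

- $s^+(y)$, in which $(z_j,z_j')$ encodes $\lfloor\sigma_j/2\rfloor$ for every $j$;
- $s^-(y)$, in which $(z_j,z_j')$ encodes $\lceil\sigma_j/2\rceil$ for every $j$.

At $s^+(y)$ all $t_j$ lie in $\{0,1\}$, so $L=P>0$. At $s^-(y)$ all $t_j$ lie in $\{0,-1\}$, so $L=-P<0$. Let $Z$ be the set of all these points.

The next proof adapts Grigoriev's degree lower bound for Tseitin's parity systems [11].

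**Lemma 4** *No polynomial in $s$ of degree at most $d$ equals $\operatorname{sign}L$ on $Z$.*

*Proof* Suppose that $g$ does. For $S\subseteq E(\Lambda)$ put $\chi_S(y)=(-1)^{\sum_{e\in S}y_e}$, and let

$$\omega_j=(-1)^{\sigma_j}=(-1)^{\kappa_j}\chi_{\delta(\{j\})}.$$

Each coordinate of $s^\pm(y)$ depends on at most three variables $y_e$. The two points have the same $y$-coordinates. Their coordinates at vertex $j$ agree when $\omega_j=1$, so the difference of such coordinates is unchanged on multiplication by $(1-\omega_j)/2$.

In each monomial of $g$, pass from $s^+(y)$ to $s^-(y)$ one factor at a time. This gives

$$2=g(s^+(y))-g(s^-(y))=\sum_j(1-\omega_j)\,h_j(y), \tag{7}$$

where each $h_j$ is a linear combination of functions $\chi_S$ with $|S|\le3d$.

The $\chi_S$ form a basis of the functions of $y$. Define a linear functional by

$$\Phi(\chi_S)=\begin{cases}(-1)^{\sum_{i\in U}\kappa_i}&\text{if }S=\delta(U)\text{ with }|U|<N/2,\\0&\text{otherwise.}\end{cases}$$

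The set $U$ is unique because $\Lambda$ is connected. We claim that $\Phi(\omega_j\chi_S)=\Phi(\chi_S)$ whenever $|S|\le3d$.

If $S$ is not a cut, then neither is $S\,\triangle\,\delta(\{j\})$, and both sides vanish. Otherwise write $S=\delta(U)$ with $|U|\le N/2$. By (6), $|U|\le3d/\varepsilon<N/2-1$. Both $U$ and $U\triangle\{j\}$ thus have fewer than $N/2$ elements. The claim follows from $S\,\triangle\,\delta(\{j\})=\delta(U\triangle\{j\})$.

Since $\Phi(1)=1$, applying $\Phi$ to (7) gives $2=0$, a contradiction. □

**Proposition 3** *For every $d\ge2$ there is a $d$-obstruction with $O(d)$ vertices and edges.*

*Proof* Add three binary variables $x_c,x_u,x_v$, and write $\xi_w=2x_w-1$ for $w\in\{c,u,v\}$. Let $F$ be the graph of the quadratic function

$$f=2P-\xi_u(L+\xi_c)-\xi_v(L-\xi_c).$$

Each $t_j$ involves five variables, so $F$ has $7N/2+3$ vertices and at most $17N+2$ edges. The vertices $u,v$ are nonadjacent. Since $|L|\ge1$, at every binary point

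$$f\ge2P-|L+\xi_c|-|L-\xi_c|=2(P-|L|)\ge0 .$$

By Lemma 4 and linear algebra, there is a function $\lambda:Z\to\mathbb R$ that is orthogonal to all polynomials of degree at most $d$ and satisfies

$$\sum_{s\in Z}\lambda(s)\operatorname{sign}L(s)>0 .$$

Consider the signed measure $\xi_c\lambda(s)$ on $Z\times\{\pm1\}$. It annihilates every polynomial of degree at most $d$ in $(s,\xi_c)$. In particular, its positive and negative parts have equal mass. Normalize them to probability distributions $\mu$ and $\nu$. These agree up to order $d$, while

$$\mathbb E_\mu[\xi_c\operatorname{sign}L]>\mathbb E_\nu[\xi_c\operatorname{sign}L].$$

Extend $\mu$ by $\xi_u=\operatorname{sign}L$, and extend $\nu$ by $\xi_v=\operatorname{sign}L$. This gives a $d$-consistent family on the two blocks.

On $Z$ we have $P=|L|$. Also $\mathbb E_\mu P=\mathbb E_\nu P$, since $P$ is quadratic. The linearization of $f$ therefore takes the value

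$$2\,\mathbb E_\mu P-\mathbb E_\mu\big[P+\xi_c\operatorname{sign}L\big]-\mathbb E_\nu\big[P-\xi_c\operatorname{sign}L\big]<0 .$$

Hence the corresponding point is outside $BQP(F)$. □

### 4.2 Multiple-block case

We use a theorem of Thomas and Wollan [17]: in a $10q$-connected graph, any $q$ disjoint pairs of vertices can be joined by $q$ vertex-disjoint paths.

**Theorem 3** *There is an absolute constant $C$ such that the following hold for every $d\ge2$.*

1. *If a block structure is exact at order $d$ for $H$, then any two vertices of a $Cd$-connected subgraph of $H$ lie in a common block. If the structure is also chordal, every such subgraph lies in one block.*
2. *If $H$ has a vertex cut of size at most $d$, then it has a chordal structure with two blocks that is exact at order $d$.*

*Proof* Let the obstruction $F$ of Proposition 3 have $p$ vertices and $q$ edges. Choose an integer $C$, independent of $d$, with $p+10q\le Cd$. Let $u,v$ be vertices of a $Cd$-connected subgraph $H'$, and suppose that they share no block.

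Place the vertices of $F$ on distinct vertices of $H'$, with its distinguished vertices on $u$ and $v$. For every edge $ww'$ of $F$, choose a neighbour of $w$ and a neighbour of $w'$ in $H'$. The minimum degree is at least $p+10q$, so these $2q$ vertices can be chosen distinct and different from the placed vertices.

Deleting the placed vertices leaves a $10q$-connected graph. Join the $q$ chosen pairs in it by disjoint paths. Every edge of $F$ has an end $w\notin\{u,v\}$. Assign its path to such an end, and let $T_w$ consist of $w$ and the paths assigned to it. Thus $H$ contains $F$ at $(u,v)$, and Lemma 1 contradicts exactness. In the chordal case, $V(H')$ is consequently a clique of $G$ and lies in a block. This proves part 1.

For part 2, write $V=B\cup B'$, where $B\cap B'$ is the cut, both differences are nonempty, and no edge joins $B\setminus B'$ to $B'\setminus B$. Two $d$-consistent distributions on these blocks have the same marginal on the cut, so they can be glued. □

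Bettiol et al. reduce their conjecture to two full blocks that leave one off-diagonal entry unspecified. The graph of this pattern is $(n-2)$-connected, so Theorem 3 applies to it.

**Corollary 2** *For $K_n$ minus an edge, the structure formed by its two maximal cliques is not exact at any order $d$ with $2\le d\le(n-2)/C$.*

## 5 Conclusions

We determined which chordal extensions preserve the BQP bound for all instances on a given graph. The only requirement is that no 3-connected component be split. Blocks overlapping in at most two variables, the case treated in [6], already give an optimal exact chordal extension, and it can be read off from Tutte's decomposition. With moments up to order $d$, the connectivity threshold remains linear in $d$.

These statements concern all instances on a graph. A structure that fails the criterion can still give the full bound on particular instances, as in the experiments of [6]. For $d\ge3$ we have determined the threshold only up to a constant factor, and for non-chordal structures Theorem 1 gives only a necessary condition. Complete characterizations in these two settings remain open.
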